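# The extended Carleman theorem for symmetric measures via the binomial formula

Claude

*Autonomous unpublished manuscript*

Let a measure on $\mathbb R^m$ with finite moments be invariant under a finite linear group, and let each generator of the ring of invariant polynomials satisfy Carleman's condition. Koloydenko showed that the measure is then determined, among invariant measures, by its invariant moments. He also showed that the invariant part of $L_p$, $1\le p<\infty$, is the closed span both of the invariant polynomials and of the exponentials in the generators with frequencies in any somewhere dense set. This paper gives a short, self-contained proof of the whole theorem. One inequality, obtained by expanding $(z+(1-z))^{2d}$, replaces the theory of quasi-analytic functions. The Weierstrass theorem and averaging over the group replace the analysis of the orbit space.

*Keywords:* Carleman's condition; determinate measures; finite groups; polynomial approximation; polynomial invariants; symmetry

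## 1. Introduction

Suppose that $X_1$ and $X_2$ are exchangeable random variables and that we are given the mixed moments of $X_1+X_2$ and $X_1X_2$. We would like to know whether these numbers identify the joint law, and whether symmetric statistics can be approximated by polynomials in the sum and the product. Theorem 1 of Koloydenko [9] answers both questions affirmatively when the sum and the product each satisfy Carleman's condition. It does the same for any finite linear group, with generators of the invariant polynomials in place of the sum and the product.

The proof in [9] has several layers. The generators are shown to separate orbits, and hence to embed the invariant measures into the measures on another Euclidean space. There, de Jeu's extended Carleman theorem [6] applies. That theorem rests on a multivariate quasi-analyticity theorem, which is in turn obtained by induction from the Denjoy–Carleman theorem. We therefore ask: *How much of this machinery does the result need?*

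None of these layers is needed. For a single real variable $Y$, consider the $L_p$ distance from $e^{itY}$ to the polynomials in $Y$. The binomial formula bounds this distance in terms of its values at lower frequencies, and Carleman's condition makes the successive gains in frequency add up to infinity. This is the only place where the growth of the moments enters. The other tools are standard: Hölder's inequality, dominated convergence, the duality of $L_p$ spaces, the uniqueness theorem for Fourier transforms of finite measures, and the Weierstrass approximation theorem.

Section 2 fixes notation and records the two facts about the group that we use. In Section 3, we discuss earlier work, state the theorem and prove it. Section 4 compares the argument with the existing ones.

## 2. Invariant polynomials and averaging

Let $G$ be a finite subgroup of $GL(m,\mathbb R)$, let $W=\mathbb R^m$, and abbreviate $\mathbb C[x_1,\dots,x_m]$ to $\mathbb C[x]$. The group acts on functions by $(gh)(x)=h(g^{-1}x)$, and a superscript $G$ marks the invariant elements of a space. We write $\mathcal M^*$ for the set of positive Borel measures on $W$ under which every polynomial is integrable, and $\mathcal M^G_*$ for its $G$-invariant members. For $P\in\mathcal M^*$, we put $\mathbb E_Ph=\int_Wh\,dP$ and denote by $\|\cdot\|_p$ the norm of the complex space $L_p(W,P)$.

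**Definition 1.** *Polynomials $f_1,\dots,f_N\in\mathbb R[x]^G$ are generators if the products $f^\alpha=f_1^{\alpha(1)}\cdots f_N^{\alpha(N)}$, $\alpha\in\mathbb N^N$, span $\mathbb R[x]^G$. Here $\mathbb N$ includes $0$.*

We fix generators, not necessarily a minimal set of them, and write $f=(f_1,\dots,f_N)$. Taking real and imaginary parts shows that the $f^\alpha$ span $\mathbb C[x]^G$ over $\mathbb C$. The *Reynolds operator*

$$\mathcal Rh=\frac1{|G|}\sum_{g\in G}gh$$

maps $\mathbb C[x]$ into $\mathbb C[x]^G$ and fixes every invariant function.

**Proposition 1.**

(1) *The sets $K_r=\{x\in W:|f(x)|\le r\}$, $r>0$, are compact.*

(2) *If $P\in\mathcal M_*^G$ and $h\in L_p(W,P)$, $1\le p<\infty$, then $\mathbb E_P\mathcal Rh=\mathbb E_Ph$ and $\|\mathcal Rh\|_p\le\|h\|_p$.*

**Proof.** The polynomial $\sum_{g}|gx|^2$ is invariant, so it equals $F(f(x))$ for some real polynomial $F$. Hence $|x|^2\le\max_{|y|\le r}F(y)$ on the closed set $K_r$, which proves (1). Statement (2) holds because each $gh$ has the same distribution as $h$. □

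**Example 1.** For the group that swaps two coordinates, $f_1=x_1+x_2$ and $f_2=x_1x_2$ are generators. Compactness of $K_r$ is visible from $|x|^2=f_1^2-2f_2$.

## 3. Determinacy and density under Carleman's condition

Carleman [3] obtained his criterion for determinacy on the line by complex analysis, and Berg and Christensen [2] added the density of polynomials in $L_p$. In several variables, determinacy is due to Nussbaum [11], who used quasi-analytic vectors of operators. Petersen [12] reduced multivariate questions to the marginals, and de Jeu [6] proved determinacy together with both density statements. A survey is given in [7].

Determinacy can also be lifted along polynomial maps. Putinar and Scheiderer [13] treat finite morphisms, and Putinar and Schmüdgen [14], Corollary 32, treat maps with bounded fibres by disintegration. None of the results just listed is assumed below.

**Definition 2.** *A measure $P\in\mathcal M^*$ is determinate if no other member of $\mathcal M^*$ assigns the same integrals to all polynomials. A measure $P\in\mathcal M_*^G$ is $G$-determinate if no other member of $\mathcal M_*^G$ has the same invariant moments $\mathbb E_Pf^\alpha$, $\alpha\in\mathbb N^N$.*

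Write $s_n(k)=\mathbb E_Pf_n^k$ and $e_\lambda=e^{i\langle\lambda,f\rangle}$ for $\lambda\in\mathbb R^N$. We use the convention $1/0=\infty$.

**Theorem 1 (Koloydenko [9], Theorem 1).** *Let $f_1,\dots,f_N$ be generators, and let $P\in\mathcal M^G_*$ satisfy*

$$\sum_{k=1}^\infty\frac1{s_n(2k)^{1/2k}}=\infty,\qquad n=1,\dots,N.\tag{3.1}$$

*Then the following hold for every $1\le p<\infty$:*

(a) *$P$ is $G$-determinate;*

(b) *$\mathbb C[x]^G$ is dense in $L_p^G(W,P)$;*

(c) *$\mathrm{Span}_{\mathbb C}\{e_\lambda:\lambda\in S\}$ is dense in $L_p^G(W,P)$ whenever the closure of $S\subset\mathbb R^N$ has an interior point.*

We first approximate a single exponential, then multiply the approximations, and finally average over $G$.

### 3.1. Approximation of one exponential

**Lemma 1.** *Let $Y$ be a real random variable on a probability space, with finite moments and with $\sum_{k\ge1}1/\|Y\|_{2k}=\infty$. For all $t\in\mathbb R$ and $1\le p<\infty$, the variable $e^{itY}$ is then a limit in $L_p$ of polynomials in $Y$.*

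**Proof.** We may assume that $Y$ is not almost surely zero and, by conjugation, that $t\ge0$. Since $\|\cdot\|_p$ increases with $p$, we may also take $p$ to be a power of $2$. Put

$$\rho(h)=\inf_{u\in\mathbb C[y]}\|h-u(Y)\|_p,\qquad D(t)=\sup_{0\le s\le t}\rho(e^{isY}).$$

Then $\rho$ is a seminorm bounded by $\|\cdot\|_p$, the function $D$ is non-decreasing, and $D(0)=0$. We must show that $D\equiv0$. We claim that, for all $t\ge0$, $\delta>0$ and integers $d\ge1$,

$$D(t+d\delta)\le8^d\max\{D(t),\varepsilon\},\qquad\text{where }\ \varepsilon=\|(\delta Y)^d\|_p=(\delta\|Y\|_{dp})^d.\tag{3.2}$$

Let $0\le s\le t+d\delta$. If $s\le2d\delta$, the Taylor polynomial of degree $d-1$ approximates $e^{isY}$ to within $|sY|^d/d!\le(2e)^d|\delta Y|^d$. Thus $\rho(e^{isY})\le8^d\varepsilon$.

If $s>2d\delta$, put $z=e^{-i\delta Y}$ and expand $1=(z+(1-z))^{2d}$ to obtain

$$e^{isY}=\sum_{k=0}^{2d}\binom{2d}{k}T_k,\qquad T_k=e^{isY}z^{2d-k}(1-z)^k.\tag{3.3}$$

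Each term either is small or has only lower frequencies:

- For $k\ge d$, the bound $|1-z|\le\min\{2,|\delta Y|\}$ gives $|T_k|\le2^d|\delta Y|^d$. Hence $\rho(T_k)\le2^d\varepsilon$.
- For $k<d$, multiplying out $(1-z)^k$ writes $T_k$ as a sum of $2^k$ terms $\pm e^{i(s-l\delta)Y}$ with $d<l\le2d$. All these frequencies $s-l\delta$ lie in $[0,t]$. Hence $\rho(T_k)\le2^dD(t)$.

The binomial coefficients sum to $4^d$, so (3.2) follows.

Now choose $d=2^j$ and $\delta=1/(64\|Y\|_{dp})$, so that $\varepsilon=8^{-2d}$. With $\tau_j=2^j/(64\|Y\|_{2^jp})$, inequality (3.2) gives

$$D(t)\le8^{-2^{j+1}}\quad\Longrightarrow\quad D(t+\tau_j)\le8^{-2^j}.$$

Starting from $D(0)=0$, apply this with the indices $J,J-1,\dots,j$ in turn. The result is

$$D(\tau_j+\tau_{j+1}+\dots+\tau_J)\le8^{-2^j},\qquad0\le j\le J.\tag{3.4}$$

The sequence $1/\|Y\|_{2k}$ is non-increasing, so Cauchy's condensation test gives $\sum_l2^l/\|Y\|_{2^{l+1}}=\infty$. As $p$ is a power of $2$, a shift of the index yields $\sum_j\tau_j=\infty$. Letting $J\to\infty$ in (3.4), we obtain $D(t)\le8^{-2^j}$ for every $t$ and every $j$. Therefore $D\equiv0$. □

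**Remark 1.** Propagating smallness in steps whose lengths have a divergent sum is the idea of Bang's real-variable proof of the Denjoy–Carleman theorem [1]; see also [4] and [10], Section 2. The closest relative of (3.2) that we know is the Remez-type inequality with a remainder in [10], (4.1), which is proved there by Lagrange interpolation. Splitting a binomial expansion as in (3.3) is a classical way to solve Bézout's equation for $z^d$ and $(1-z)^d$, an equation familiar from wavelet theory ([5], Chapter 6).

### 3.2. From exponentials to all functions

The next statement does not involve the group.

**Proposition 2.** *Let $f_1,\dots,f_N$ be any real polynomials for which the sets $K_r=\{|f|\le r\}$ are compact, and let $P\in\mathcal M^*$ satisfy (3.1). Then $\mathbb C[x]$ is dense in $L_p(W,P)$ for $1\le p<\infty$, and $P$ is determinate.*

**Proof.** The case $P=0$ is trivial. Multiplying $P$ by $c>0$ multiplies the $k$th term of (3.1) by $c^{-1/2k}\to1$, so we may assume that $P(W)=1$.

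By Lemma 1, each $e^{i\lambda_nf_n}$ is a limit of polynomials in $L_{(N+1)p}$. By Hölder's inequality, multiplication of $N+1$ factors from $L_{(N+1)p}$ is continuous into $L_p$. Hence $ue_\lambda$ lies in the $L_p$-closure of $\mathbb C[x]$ for all $u\in\mathbb C[x]$ and $\lambda\in\mathbb R^N$.

Let $h\in L_q(W,P)$, $1/p+1/q=1$, annihilate $\mathbb C[x]$. For each polynomial $u$, we then have $\int_We_\lambda\,uh\,dP=0$ for all $\lambda$. Thus the image under $f$ of the finite complex measure $uh\,dP$ has zero Fourier transform, and so it is zero. Evaluating it on the closed ball of radius $r$ about the origin gives

$$\int_{K_r}uh\,dP=0\qquad\text{for all }u\in\mathbb C[x].$$

Polynomials are uniformly dense in $C(K_r)$, so $h=0$ almost everywhere on $K_r$. The sets $K_r$ exhaust $W$. Hence $h=0$, and density follows by duality.

Finally, let $Q\in\mathcal M^*$ have the same moments as $P$. Then $(P+Q)/2$ also satisfies (3.1), so $\mathbb C[x]$ is dense in $L_1(W,(P+Q)/2)$. The functional $h\mapsto\mathbb E_Ph-\mathbb E_Qh$ is continuous on this space and vanishes on $\mathbb C[x]$. It is therefore zero, and $P=Q$. □

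### 3.3. Averaging over the group

**Proof of Theorem 1.** By Proposition 1(1), Proposition 2 applies to $P$.

(a) Let $Q\in\mathcal M_*^G$ have the same invariant moments as $P$. For every polynomial $u$, we have $\mathbb E_Qu=\mathbb E_Q\mathcal Ru=\mathbb E_P\mathcal Ru=\mathbb E_Pu$. Hence $Q=P$.

(b) Given $h\in L_p^G(W,P)$, choose polynomials $u_l\to h$ in $L_p$. By Proposition 1(2), the invariant polynomials $\mathcal Ru_l$ converge to $\mathcal Rh=h$.

(c) Let $E\subset L_p^G(W,P)$ be the closure of the span, and let $a$ be an interior point of $\bar S$. By dominated convergence, $e_\lambda\in E$ for all $\lambda\in\bar S$. For fixed $\alpha\in\mathbb N^N$ and all small $\eta>0$, it follows that

$$e_a\prod_{n=1}^N\left(\frac{e^{i\eta f_n}-1}{i\eta}\right)^{\alpha(n)}\in E.$$

These functions are dominated by $|f^\alpha|\in L_p$ and tend pointwise to $e_af^\alpha$ as $\eta\to0$. Thus $E$ contains $e_a\mathbb C[x]^G$. This subspace is dense by (b), because multiplication by $e_a$ is an isometry of $L_p^G(W,P)$ onto itself. □

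**Remark 2.**

1. Multiplying one-dimensional approximations by means of Hölder's inequality is Petersen's device [12]. The measure $(P+Q)/2$ appears in [6]. So does a dual form of the passage from (b) to (c), which is credited there to Berg. The determinacy assertion of Proposition 2 can also be obtained by combining [6], Theorem 2.3, with [14], Corollary 32.

2. The proof gives slightly more than Theorem 1 states. The measure $P$ is determinate in all of $\mathcal M^*$, and $\mathbb C[x]$ is dense in all of $L_p(W,P)$. Moreover, (3.1) is used only through Proposition 2. It is therefore enough to assume it for a subfamily of the generators whose own sets $K_r$ are compact.

**Example 2.** For $G=\{\pm I\}$ acting on $\mathbb R^2$, a minimal set of generators is $x_1^2$, $x_2^2$, $x_1x_2$. All conclusions of Theorem 1 hold for $P\in\mathcal M_*^G$ once the first two generators satisfy Carleman's condition.

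## 4. Conclusion

The contribution of this paper is the proof, which saves work in three places.

First, consider one variable. The most elementary earlier route we know is through the real-variable proofs of the Denjoy–Carleman theorem [1, 4, 10]. It controls derivatives of all orders simultaneously and uses logarithmic convexity of their bounds $M_k$. It leads to the series $\sum M_{k-1}/M_k$, which must then be compared with $\sum M_k^{-1/k}$ by Carleman's inequality (see [7], Section 1). Lemma 1 follows the single quantity $D(t)$, and its step lengths $\tau_j$ are, up to a constant, the terms of the condensed Carleman series itself.

Second, the lemma produces approximating polynomials, and these can be multiplied. No multivariate quasi-analyticity theorem, operator theory or disintegration is required.

Third, density is proved on $W$ before the symmetry of the measure is used. We therefore need neither separation of orbits, nor injectivity of $P\mapsto P\circ f^{-1}$, nor measurable factorization of invariant functions through $f$. Proposition 1 is all that is asked of the group.
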